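# Embedded Quantization on Grassmann Manifolds and MIMO Communications with Progressive Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a uniformly distributed $p$-plane in $\mathbb R^n$ or $\mathbb C^n$, $p\le n/2$, can be described by one bit stream whose every prefix is an optimal quantization under the squared chordal distance. As $n\to\infty$ it can: the excess over the distortion rate function is $o(p)$, uniformly in $p$ and in the prefix length. For $p$ proportional to $n$, the main step is an explicit process of planar rotations that carries the optimal quantization error at one rate into the optimal error at any lower rate. In that regime the limiting angles between successive optimal reconstructions are uniquely determined, and some of them stay large however small the rate increment. For fixed $n$ and long blocks of independent planes, the source is successively refinable only for $p=1$. As an application, in large Rayleigh Multiple-Input Multiple-Output (MIMO) systems with proportionally many beams, progressive subspace feedback asymptotically matches the information rate of minimum-distortion codebooks designed separately for each feedback rate.

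## I. Introduction

Let $\mathbb L$ be $\mathbb R$ or $\mathbb C$, with $\beta=1$ or $2$ respectively. The $p$-dimensional subspaces of $\mathbb L^n$ form the *Grassmann manifold* $\mathcal G_{n,p}(\mathbb L)$, of real dimension $t=\beta p(n-p)$. A MIMO receiver with a finite rate feedback link reports a point of this manifold. If the number of bits that will arrive is not known in advance, the report should be useful wherever it is cut. The problem studied here is what that requirement costs.

We identify a plane with its orthogonal projection. If $\theta_1,\dots,\theta_p$ are the principal angles between $P$ and $Q$, the *chordal distance* is given by
$$d_c^2(P,Q)=\sum_{i=1}^p\sin^2\theta_i=p-\operatorname{tr}PQ=\tfrac12\|P-Q\|_F^2.\tag{1}$$
Taking orthogonal complements preserves it, so we assume $1\le p\le n/2$. The source $P$ has the invariant probability measure $\mu$, and the distortion rate function is
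$$D^*(K)=\min_{|\mathcal C|\le K}\ \mathrm E\min_{Q\in\mathcal C}d_c^2(P,Q).\tag{2}$$
An *embedded quantizer* maps $P$ to a binary sequence and assigns a plane to every finite binary string. Let $D_k$ be its mean distortion when only the first $k$ bits are decoded. Then $D_k\ge D^*(2^k)$, and we ask whether one quantizer can approach equality for all $k$.

Several papers treat one rate at a time. Dai, Liu and Rider [1] compute the volume of a small ball and bound $D^*(K)$ for large $K$. Further volume and distortion estimates appear in [2]–[4]. Progressive, differential and multi-stage feedback schemes are proposed in [5]–[7], but we know of no proof that such a scheme attains (2) when $p$ is proportional to $n$. For block codes, Equitz and Cover [8] characterize the sources that can be refined without loss; see also [9], [10]. Lastras and Berger [11] bound the loss under squared error by half a bit per real coordinate. A bound of that size is at least of order $t$, which is the order of the whole feedback message.

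This paper shows that the loss vanishes as $n\to\infty$, uniformly in $p$ (Theorem 2). When $p=o(n)$, refinement works as for a Gaussian source. When $p$ is proportional to $n$, small perturbations of all directions are not enough. We find rotations that do work (Theorem 1) and prove that the angles they produce are forced (Theorem 3). For fixed $n$, lossless refinement of block codes fails whenever $p\ge2$ (Theorem 4). Our quantizers are obtained by random coding, and no rate of convergence is claimed.

Some ingredients are known. The limit laws of Lemma 2 are Coulomb gas equilibria of the kind found in [12], [13]. The form of Lemma 3 is suggested by the free Lévy–Khinchine formula [14] and by rectangular free convolution [15]. The Brownian counterpart of our rotation process is the free Jacobi process [16]. The case $p=1$ of Theorem 4 adapts the diffusion representation of von Mises–Fisher laws [17], [18].

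## II. Random Rotations in $\mathcal G_{n,p}(\mathbb L)$

This section describes the optimal quantization error at each rate, and a random motion that turns a finer error into a coarser one. Limits are taken as $n\to\infty$, with $\mathbb L$ fixed and $p/(n-p)\to\tau\in[0,1]$.

The *angle law* of two planes is $\nu_{P,Q}=\frac1p\sum_i\delta_{\sin^2\theta_i}$. Let $w$ be the Wasserstein-1 distance between probability measures on $[0,1]$.

**Lemma 1.** (i) $w(\nu_{P,Q},\nu_{P',Q})\le\sqrt{2/p}\,d_c(P,P')$.

(ii) Given $P,Q$ and any angle law $\nu'$, there is a $P'$ with $\nu_{P',Q}=\nu'$ and $d_c^2(P,P')\le p\,w(\nu_{P,Q},\nu_{P',Q})$. Two random planes whose laws are invariant under the stabilizer of $Q$ can be coupled so that this inequality holds.

*Proof:* The $\cos^2\theta_i$ are the eigenvalues of $QPQ$ on $Q$, so (i) follows from the Hoffman–Wielandt inequality. For (ii), $P$ is spanned by vectors $e_i\cos\theta_i+f_i\sin\theta_i$, with orthonormal $e_i\in Q$ and $f_i\in Q^\perp$. Replace the angles by the new ones in the same order, and use $\sin^2(\theta-\theta')\le|\sin^2\theta-\sin^2\theta'|$. For the coupling, use the same uniformly random frames for both planes. ∎

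For $\lambda\ge0$ consider the probability density
$$f_\lambda(P,Q)=Z(\lambda)^{-1}\exp\Big(-\frac{\lambda t}{2p}\,d_c^2(P,Q)\Big)\tag{3}$$
with respect to $\mu(dP)$.

For $\tau,\lambda>0$ put $s=\lambda/\tau$ and $a=1/\tau-1$, and define $0<q\le r$ as follows. In the *high range* $\lambda\ge(1+\sqrt\tau)^2$, let $q^2=\tau/\lambda$ and $r^2=1/\lambda$. In the remaining *low range*, let $r=1-q$, where $q\in(0,\frac12]$ solves
$$(r-q)(sr+1/q)=a.\tag{4}$$
The left side decreases strictly from $\infty$ to $0$ in $q$ and is nondecreasing in $s$. Equation (4) also holds in the high range. Hence the two definitions agree at the threshold, and $q+r\le1$ and $sq^2\le1$ in both ranges.

Put $x_\pm=(r\pm q)^2$, $h=(r+q)(sr+1/q)$, and
$$\nu_\lambda(dx)=\frac{h-sx}{2\pi x}\sqrt{\frac{x-x_-}{x_+-x}}\;dx,\qquad x_-<x<x_+ .\tag{5}$$
For $\tau=0$, let $\nu_\lambda$ be the point mass at $\min(1,1/\lambda)$.

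**Lemma 2.** Let $\lambda,\delta>0$, and let $P$ have density $f_\lambda(\cdot,Q)$. There is a $c>0$ such that $\Pr\{w(\nu_{P,Q},\nu_\lambda)\ge\delta\}\le e^{-ct}$ for large $n$.

*Proof:* For $\mathbb L=\mathbb C$, the $x_i=\sin^2\theta_i$ have density proportional to
$$g(x)=\Delta(x)^2\prod_i x_i^{\,n-2p}e^{-\lambda(n-p)x_i},$$
where $\Delta$ is the Vandermonde determinant. For $\mathbb L=\mathbb R$ the density is proportional to $g^{1/2}\prod_i(x_i(1-x_i))^{-1/2}$; see [19], [20]. We treat the complex case first.

Let $\tau>0$. Without the exponential factor, the empirical measure satisfies a large deviation principle of speed $p^2$, with rate function $-\iint\ln|x-x'|\,d\nu\,d\nu-a\int\ln x\,d\nu$ up to a constant [20, Prop. 2.1]. By Varadhan's lemma, the exponential factor adds $s\int x\,d\nu$. A probability measure is the unique minimizer if
$$U(x)=sx-a\ln x-2\int\ln|x-x'|\,\nu(dx')$$
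is constant on its support and no smaller elsewhere in $[0,1]$ [21, Ch. I]. Consider
$$G(\xi)=\frac s2-\frac a{2\xi}-\frac{s\xi-h}{2\xi}\sqrt{\frac{\xi-x_-}{\xi-x_+}} .\tag{6}$$
By (4), $h\sqrt{x_-/x_+}=a$ and $h=2+a+2sqr$. So $G$ has no pole at $0$, and $G\sim1/\xi$ at infinity. Also $h-sx_+=(r+q)(1-sq^2)/q\ge0$. Thus (5) is a probability measure with Stieltjes transform $G$. The derivative $U'=s-a/x-2\operatorname{Re}G$ is negative on $(0,x_-)$ and zero on $(x_-,x_+)$. It is positive on $(x_+,1)$, because $x_+<1$ forces $h=sx_+$. Hence (5) is the minimizer.

Let $\tau=0$, $x_*=\min(1,1/\lambda)$ and $\phi(x)=\lambda x-\ln x$. Then
$$g=\Delta^2\exp\Big(-(n-2p)\sum_i\phi(x_i)+o(np)\Big),$$
and $\phi(x)-\phi(x_*)\ge(x-x_*)^2/2$ on $(0,1]$. On the event in question, $\sum_i\phi(x_i)\ge p(\phi(x_*)+\delta^2/2)$ and $\Delta^2\le1$. Choose a fixed interval $J$ on which $\phi\le\phi(x_*)+\delta^2/4$. Selberg's integral gives $\int_{J^p}\Delta^2=e^{-O(p^2)}=e^{-o(np)}$. Comparing the two integrals proves the bound.

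Finally, in each variable $g$ is a polynomial of degree at most $n$ times $e^{-\lambda(n-p)x}$. Markov's polynomial inequality on intervals of length $1/n$ gives $\sup g\le(Cn^3)^p\int g$. By Hölder's inequality with exponents $3$ and $3/2$, and since $\int g^{1/2}\ge(\sup g)^{-1/2}\int g$, every event $E$ satisfies
$$\Pr\nolimits_{\mathbb R}(E)\le C^p\Big(\frac{\sup g}{\int g}\Big)^{2/3}\Pr\nolimits_{\mathbb C}(E)^{1/3}\le e^{o(t)}\Pr\nolimits_{\mathbb C}(E)^{1/3}.$$
This settles the real case. ∎

Let $m(\lambda)$ be the mean of $\nu_\lambda$. For $\tau>0$, expanding (6) gives $m=r(q+r-sq^3)$. For every $\tau$, the function $m$ is continuous, extends to $m(0)=1/(1+\tau)$, and equals $1/\lambda$ for large $\lambda$. It is the limit of $-\frac2t(\ln Z)'$, so it is nonincreasing. Put
$$R(\lambda)=\int_0^\lambda m(\ell)\,d\ell-\lambda m(\lambda).$$
By bounded convergence, uniformly in $P$ and $Q$,
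$$\frac2t\ln f_\lambda(P,Q)=R(\lambda)+\lambda\Big(m(\lambda)-\frac{d_c^2(P,Q)}p\Big)+o(1).\tag{7}$$

Now let $\tau>0$. For a probability measure $\nu$ on $[0,1]$ with Stieltjes transform $G$, define the power series in $1/\xi$
$$\Lambda=\int\ln(1-x/\xi)\,\nu(dx),\qquad\Psi=(\xi-1)\,G\,(\tau\xi G+1-\tau).$$
Let $b=\tau s^2(1-q^2-r^2)$ in the high range and $b=s(q/r+\tau r/q)$ in the low range. Then $b\ge2s\sqrt\tau$, by $q+r\le1$ and by the arithmetic–geometric mean inequality respectively. Hence $y_\lambda=4\tau s^2/b^2$ lies in $(0,1]$. Define
$$\rho_\lambda(dy)=\frac1{\tau b\,y}\cdot\frac{dy}{\pi\sqrt{y(y_\lambda-y)}},\qquad 0<y<y_\lambda .\tag{8}$$
The construction depends on the next identity holding with a *positive* measure supported in $[0,1]$.

**Lemma 3.** For $\tau>0$, $\nu=\nu_\lambda$ and $\lambda\ne(1+\sqrt\tau)^2$,
$$-\partial_\lambda\Lambda=\int\ln(1-y+y\Psi)\,\rho_\lambda(dy).\tag{9}$$

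*Proof:* Let $S=\sqrt{(\xi-x_-)(\xi-x_+)}$ and $\omega=(\xi-q^2-r^2-S)/2$. Then
$$\xi=\frac{(\omega+q^2)(\omega+r^2)}{\omega},\qquad\xi-x_\pm=\frac{(qr\mp\omega)^2}{\omega},\qquad\omega\sim\frac{q^2r^2}{\xi}.$$

First we show that $\partial_s\Lambda=\omega$. Differentiating (6) shows that $(\partial_sG-\frac12)S$ is rational in $\xi$, with possible poles at $x_+$ and $0$. There is none at $x_+$, since either $h=sx_+$ or $x_+\equiv1$. There is none at $0$: if $a>0$ then $G$ is analytic there, and if $a=0$ then $x_-\equiv0$ cancels the denominator. So this function is a polynomial. As $\partial_sG=O(\xi^{-2})$, it equals $-(\xi-q^2-r^2)/2$. Thus $\partial_sG=\partial_\xi\omega$, and integration from infinity gives the claim.

Next, substituting $\omega$ in (6) and using (4) gives
$$\xi G=\frac{(\omega+q^2)(r/q-s\omega)}{qr-\omega},\qquad\xi G+a=\frac{(\omega+r^2)\big(q/(\tau r)-s\omega\big)}{qr-\omega}.$$
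Therefore
$$\Psi=\frac{\omega(\xi-1)}{(qr-\omega)^2}\Big(1-\frac{sq}{r}\omega\Big)\Big(1-\frac{\tau sr}{q}\omega\Big).$$
In the low range the first factor is $1$. In the high range each of the other factors is $1-\omega/(qr)$, and $q^2r^2=1/(\tau s^2)$. In both cases
$$\Psi=1-b\omega+\tau s^2\omega^2.\tag{10}$$
With $z=1-\Psi$, solving this quadratic gives
$$\frac{d\omega}{dz}=\frac1{b\sqrt{1-y_\lambda z}}=\tau\int\frac{y\,\rho_\lambda(dy)}{1-yz},$$
where the second equality is the moment generating series of the arcsine law. Integrate from $z=0$ and use $\partial_\lambda\Lambda=\omega/\tau$. ∎

A *rotation of size* $y\in[0,1]$ acts on a plane $Q$ as follows. Choose independent uniform unit vectors $u\in Q$ and $v\in Q^\perp$. Replace $u$ by $\sqrt{1-y}\,u+\sqrt y\,v$, and keep $Q\cap u^\perp$.

For $0<\lambda<\lambda'\le\infty$, the *rotation process* $Q_\ell$ runs as $\ell$ decreases from $\lambda'$ to $\lambda$. It applies a rotation of size $y$ at each point $(\ell,y)$ of a Poisson process with intensity
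$$p\,\mathbf 1\{y\ge p^{-1/4}\}\,\rho_\ell(dy)\,d\ell .$$
In the high range $\int y\,\rho_\ell(dy)=1/(\ell(\ell-1-\tau))$. So $y\rho_\ell(dy)\,d\ell$ is a finite measure on $\ell\ge\lambda$, and the expected number of rotations is $O(p^{5/4})$. Put $\nu_\infty=\delta_0$.

**Theorem 1.** Let $\tau>0$ and $0<\lambda<\lambda'\le\infty$. There is an injective map $T_{\lambda',\lambda}$ on probability measures on $[0,1]$ with the following property. If deterministic planes satisfy $\nu_{P,Q_{\lambda'}}\to\nu$, then $\nu_{P,Q_\lambda}\to T_{\lambda',\lambda}\nu$ in probability. Moreover
$$T_{\lambda',\lambda}\,\nu_{\lambda'}=\nu_\lambda .$$

*Proof:* Let the columns of $V$ be an orthonormal basis of $P$. The matrix $X=V^\dagger(I-Q)V$ has eigenvalues $\sin^2\theta_i$. One rotation adds $WMW^\dagger$ to $X$, where
$$W=V^\dagger[u\ \ v],\qquad M=\begin{pmatrix}y&-\sqrt{y(1-y)}\\-\sqrt{y(1-y)}&-y\end{pmatrix}.$$
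So $p\Lambda$ changes by $\ln\det(I_2-M\Gamma)$, with $\Gamma=W^\dagger(\xi-X)^{-1}W$. Writing $\tau_n=p/(n-p)$, we have
$$\mathrm E\,\Gamma=\operatorname{diag}\big(1-(\xi-1)G,\ \tau_n(\xi G-1)\big),\qquad\det(I_2-M\,\mathrm E\Gamma)=1-y+y\Psi,$$
with $\tau_n$ in place of $\tau$ in $\Psi$.

Every entry of every coefficient $W^\dagger X^jW$ of $\Gamma$ is bounded by $1$ and has variance $O(1/p)$. Each coefficient of $\ln\det(I_2-M\Gamma)$ is a fixed polynomial in these entries and those of $M$. It is therefore bounded, and its mean is the corresponding coefficient of $\ln(1-y+y\Psi)$ up to $O(p^{-1/2})$, uniformly in $y$ and $Q$.

Let $m_j$ be the $j$th moment of the angle law, so that $\Lambda=-\sum_j m_j\xi^{-j}/j$. The coefficient of $\xi^{-j}$ in $-j\ln(1-y+y\Psi)$ has the form $yF_j(y;m_1,\dots,m_j)$, where $F_j$ is a polynomial, affine in $m_j$. Hence the process satisfies
$$m_j(\ell)=m_j(\lambda')+\int_\ell^{\lambda'}\!\!\int F_j\big(y;m_1(\ell'),\dots,m_j(\ell')\big)\,y\rho_{\ell'}(dy)\,d\ell'\tag{11}$$
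up to an error with three parts:

- The errors in the means add up to $O(p^{5/4}p^{-3/2})$.
- The martingale part has variance $O(p^{5/4}p^{-2})$.
- Removing the cutoff on $y$ and replacing $\tau_n$ by $\tau$ costs $o(1)$, by dominated convergence.

By Doob's inequality the error tends to zero in probability, uniformly in $\ell$.

The system (11) is triangular, and its $j$th equation is linear in $m_j$ with integrable coefficients. It has a unique bounded solution, which is determined by its value at either endpoint. Gronwall's inequality gives convergence of all moments to this solution. This defines $T_{\lambda',\lambda}$ and shows that it is injective. By Lemma 3, the moments of $\nu_\ell$ solve (11). ∎

**Corollary 1.** Let $\tau\in[0,1]$ and $0<\lambda<\lambda'<\infty$. There is a random triple $(P,Q',Q)$, invariant under simultaneous isometries of $\mathbb L^n$, such that $P$ has density $f_{\lambda'}(\cdot,Q')$ given $(Q',Q)$, and $\nu_{P,Q}\to\nu_\lambda$ in probability.

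*Proof:* Take $Q'$ uniform, and generate $P$ and $Q$ from it independently. For $\tau>0$, obtain $Q$ by the rotation process and apply Lemma 2 and Theorem 1.

For $\tau=0$, choose $\varphi$ with $1-m(\lambda)=(1-m(\lambda'))\cos^2\varphi$. Let $V$ be an orthonormal basis of $Q'$ and $V_1$ a uniform orthonormal $p$-frame in $Q'^\perp$. Let $Q$ be spanned by $V\cos\varphi+V_1\sin\varphi$. Since $\mathrm E\|PV_1\|_F^2\le p^2/(n-p)=o(p)$, passing from $Q'$ to $Q$ multiplies the cosines of the angles to $P$ by $\cos\varphi$, up to a total squared error $o(p)$. ∎

Two cases connect these formulas with earlier results.

**Example 1.** In the high range, $\nu_\lambda$ is a Marchenko–Pastur law, $m=1/\lambda$ and $R=\ln\lambda+\text{const}$. Section III identifies $R$ with $\frac2t\ln K$, so this is the decay $K^{-2/t}$ found in [1]. The largest rotation has size $y_\lambda=4\tau/(\lambda-1-\tau)^2$.

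**Example 2.** For $n=2p$ and $\lambda\le4$, the angle $\theta$ has limiting density proportional to $1+\frac\lambda4\cos2\theta$. This is the strong coupling law of [13]. Here $y_\lambda=1$, so rotations by all angles up to $\pi/2$ occur.

## III. Embedded Quantization Bounds

The results of Section II are now turned into quantizers. We then show that their geometry is forced, and that the limit $n\to\infty$ cannot be replaced by block coding.

**Theorem 2.** For every $\varepsilon>0$ there is an $n_0$ with the following property. For all $n\ge n_0$, all $1\le p\le n/2$ and either field, some embedded quantizer satisfies
$$D^*(2^k)\le D_k\le D^*(2^k)+\varepsilon p\qquad\text{for all }k\ge0.\tag{12}$$

The proof uses a covering estimate. For $0<\lambda<\lambda'$, let $\kappa(Q,\cdot)$ be the equivariant conditional law of $Q'$ given $Q$ in Corollary 1. For $\lambda=0$, take $Q$ independent of $(P,Q')$, so that $\kappa(Q,\cdot)=\mu$.

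**Lemma 4.** Let $0\le\lambda<\lambda'<\infty$ and $\delta>0$. Let $P_0,Q$ be deterministic planes, with $\nu_{P_0,Q}\to\nu_\lambda$ if $\lambda>0$. Then
$$\kappa\big(Q,\{Q':w(\nu_{P_0,Q'},\nu_{\lambda'})\le\delta\}\big)\ge e^{-\frac t2(R(\lambda')-R(\lambda)+o(1))}.$$

*Proof:* For a sequence $\delta_n\to0$, put
$$\mathcal S=\{P:w(\nu_{P,Q},\nu_\lambda)\le\delta_n\},\qquad\chi(P)=\kappa\big(Q,\{Q':w(\nu_{P,Q'},\nu_{\lambda'})\le\delta_n\}\big).$$
If $\lambda=0$, let $\mathcal S$ be the whole manifold. When $\delta_n$ decreases slowly enough, the random triple satisfies both conditions with probability at least $\frac12$. By invariance this remains true given $Q$. By (7),
$$\frac12\le e^{\frac t2(R(\lambda')+o(1))}\int_{\mathcal S}\chi\,d\mu,\qquad\mu(\mathcal S)\le e^{-\frac t2(R(\lambda)+o(1))}.$$
Hence $\chi(P^*)$ is at least the claimed bound for some $P^*\in\mathcal S$.

If $\lambda=0$, then $\chi$ is constant and we are done. Otherwise $\chi(P)$ depends only on $\nu_{P,Q}$, so Lemma 1(ii) lets us take $d_c^2(P_0,P^*)=o(p)$. Lemma 1(i) transfers the bound from $P^*$ to $P_0$. ∎

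*Proof of Theorem 2:* By passing to subsequences, it suffices to treat a sequence with $p/(n-p)\to\tau$. Jensen's inequality gives $\exp(-\lambda tD^*(K)/2p)\le KZ(\lambda)$. Thus for each $\lambda>0$, uniformly in $K$,
$$\frac{D^*(K)}p\ge m(\lambda)-\frac1\lambda\Big(\frac2t\ln K-R(\lambda)\Big)-o(1).\tag{13}$$

Choose $0=\lambda_0<\dots<\lambda_N$ with $m(\lambda_{i-1})-m(\lambda_i)\le\varepsilon/3$ and $m(\lambda_N)\le\varepsilon/3$. Let $\eta=\varepsilon\lambda_1/(3N)$, $k_0=0$, and
$$k_i-k_{i-1}=\Big\lceil\frac{t\,(R(\lambda_i)-R(\lambda_{i-1})+\eta)}{2\ln2}\Big\rceil .$$
Grow a random tree of planes from a fixed root $Q_0$. Each node $Q$ of depth $i-1$ has $2^{k_i-k_{i-1}}$ children, drawn independently from the kernel $\kappa(Q,\cdot)$ for $(\lambda_{i-1},\lambda_i)$. The encoder moves from $Q_{i-1}$ to a child $Q_i$ minimizing $w(\nu_{P,Q_i},\nu_{\lambda_i})$, and sends its index.

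Given $P$ and the path so far, the children of the current node are still independent samples from $\kappa$. If $\nu_{P,Q_{i-1}}\to\nu_{\lambda_{i-1}}$, or if $i=1$, Lemma 4 bounds the probability that no child comes within $\delta$ by $\exp(-e^{t(\eta-o(1))/2})$. By induction, $\nu_{P,Q_i}\to\nu_{\lambda_i}$ in probability for $1\le i\le N$. We can therefore fix trees for which $\mathrm E\,d_c^2(P,Q_i)/p\to m(\lambda_i)$ for all $i$. For the root this holds because the mean is $1-p/n$.

The decoder outputs the last node whose index is complete. For $k_{i-1}\le k<k_i$, this gives $D_k/p\le m(\lambda_{i-1})+o(1)$, while (13) gives
$$D^*(2^k)/p\ge D^*(2^{k_i})/p\ge m(\lambda_i)-\varepsilon/3-o(1).$$
For $k\ge k_N$ we have $D_k/p\le\varepsilon/3+o(1)$. So (12) holds for large $n$. ∎

Let $\tau>0$. The identity $\partial_s\Lambda=\omega$ gives $m'=-q^2r^2/\tau$, so $R$ increases strictly from $0$ to $\infty$. The one-stage construction with $\lambda_1\uparrow\lambda$, together with (13), shows that $D^*(2^k)/p\to m(\lambda)$ whenever $2k\ln2/t\to R(\lambda)$.

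Call a sequence of $k$-bit quantizers *optimal at $\lambda$* if $2k\ln2/t\to R(\lambda)$ and its distortion is $p(m(\lambda)+o(1))$. If $\varepsilon\to0$ slowly, the quantizers of Theorem 2 have prefixes optimal at every $\lambda>0$.

**Theorem 3.** Let $\tau>0$ and $0<\lambda<\lambda'<\infty$.

(a) The output $Q$ of quantizers optimal at $\lambda$ satisfies $\nu_{P,Q}\to\nu_\lambda$ in probability.

(b) If embedded quantizers have prefixes optimal at $\lambda$ and at $\lambda'$, with outputs $Q$ and $Q'$, then $\nu_{Q,Q'}\to\nu^*=T_{\lambda',\lambda}\delta_0$ in probability.

(c) As $\lambda'\downarrow\lambda$, the ratio $\int y^2d\nu^*\big/\int y\,d\nu^*$ tends to $y_\lambda/2>0$.

The largest $\sin^2\theta_i$ is at least the ratio of the second moment of the angle law to the first. So by (c), even for an arbitrarily small increase of the rate per dimension, an optimal refinement must turn some directions through an angle bounded away from zero.

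*Proof:* (a) Let $i(P)$ be the transmitted string, $Q_i$ the codewords, and $E_i$ any measurable sets. By (7) and the union bound, for every real $\eta$,
$$\Pr\{P\in E_{i(P)},\ d_c^2(P,Q)\le p(m(\lambda)+\eta)\}\le e^{\frac t2(\lambda\eta+o(1))}\max_i\int_{E_i}f_\lambda(\cdot,Q_i)\,d\mu .\tag{14}$$
Take each $E_i$ to be the whole manifold and $\eta<0$. Since the mean of $d_c^2/p$ tends to $m(\lambda)$, it follows that $d_c^2/p\to m(\lambda)$ in probability. Taking $\eta>0$ small, we find that $\Pr\{P\in E_{i(P)}\}\to0$ whenever the maximum in (14) is at most $e^{-ct}$. Lemma 2 now gives (a).

(b) Fix a sequence of angle laws tending to $\nu_{\lambda'}$. For a deterministic pair $(Q,Q')$, let $P^*$ be uniform among the planes having that angle law with $Q'$.

Suppose $\nu_{Q,Q'}\to\nu$. Run the rotation process from $\infty$ to $\lambda'$, starting at $Q'$. By Theorem 1, the angle laws of its endpoint with $Q'$ and with $Q$ tend to $\nu_{\lambda'}$ and $T_{\infty,\lambda'}\nu$. Lemma 1 couples this endpoint, $P^*$, and a plane of density $f_{\lambda'}(\cdot,Q')$ so that their squared distances are $o(p)$ in probability. All three thus have limiting angle law $T_{\infty,\lambda'}\nu$ with $Q$. For the pair of Corollary 1, $\nu=\nu^*$ and this limit is $\nu_\lambda$. By injectivity, no other $\nu$ gives $\nu_\lambda$.

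Fix $\delta>0$, and call a pair *bad* if $w(\nu_{Q,Q'},\nu^*)\ge\delta$. By compactness there is a $\delta'>0$ such that $\mathrm E\,w(\nu_{P^*,Q},\nu_\lambda)\ge4\delta'$ for large $n$ and all bad pairs.

The plane $P^*$ is the image of a fixed plane under a Haar element of $O(p)\times O(n-p)$ or $U(p)\times U(n-p)$. By Lemma 1(i), $w(\nu_{P^*,Q},\nu_\lambda)$ is an $O(p^{-1/2})$-Lipschitz function of that element in the Frobenius norm. On each connected component, an $L$-Lipschitz function deviates from its mean by $\delta'$ with probability at most $2e^{-(p-2)\delta'^2/24L^2}$ [22, Thm. 5.17]. The components differ by reflections, so their means differ by $O(p^{-1/2})$. Hence $w(\nu_{P^*,Q},\nu_\lambda)\le2\delta'$ has probability at most $e^{-ct}$.

By Lemmas 1 and 2, the set $\{P:w(\nu_{P,Q},\nu_\lambda)\le\delta'\}$ then has mass at most $e^{-c't}$ under $f_{\lambda'}(\cdot,Q')$, for every bad pair. The longer prefix determines the pair $(Q,Q')$. Apply (14) at $\lambda'$, with $E_i$ equal to this set for bad pairs and empty otherwise. Together with (a), this shows that the output pair is bad with probability tending to zero.

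(c) For $\nu=\delta_0$ we have $\Psi=1-1/\xi$, so $yF_j=y^j$. By (11),
$$\int y^jd\nu^*=(\lambda'-\lambda)\Big(\int y^j\rho_\lambda(dy)+o(1)\Big).$$
By (8), the ratio tends to the mean of the arcsine law on $[0,y_\lambda]$. ∎

Now fix $n$ and $p$, and consider block coding of independent uniform planes. Let $\mathcal R(D)$ be the minimum of $I(P;Q)$ subject to $\mathrm E\,d_c^2(P,Q)\le D$. A pair $0<D'<D<p(1-p/n)$ is *refinable* if there are random planes $Q,Q'$ with distortions at most $D,D'$ and
$$I(P;Q)=\mathcal R(D),\qquad I(P;Q,Q')=\mathcal R(D').$$
This is the condition for two-stage block codes to be asymptotically optimal at both stages [8]–[10].

**Theorem 4.** If $p=1$, every such pair is refinable. If $2\le p\le n/2$, then for every $D'$, all pairs with $D-D'$ sufficiently small are not refinable.

*Proof:* Write (3) as $g_\sigma=z_\sigma^{-1}e^{-\sigma d_c^2}$. Its mean distortion decreases continuously and strictly from $p(1-p/n)$ to $0$. So $D$ and $D'$ correspond to parameters $0<\sigma<\sigma'$.

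If $Q$ is a function of an observation $O$, then $I(P;O)+\sigma\mathrm E\,d_c^2(P,Q)+\ln z_\sigma$ is the mean relative entropy of the law of $P$ given $O$ with respect to $g_\sigma(\cdot,Q)\mu$. It vanishes for uniform $Q$ and $P$ drawn from $g_\sigma(\cdot,Q)$. Optimality is therefore equivalent to $P$ having this conditional density. Hence a pair is refinable exactly when, for one and thus every $Q$, there is a random plane $Q'$ with
$$g_\sigma(P,Q)=\mathrm E\,g_{\sigma'}(P,Q')\qquad\text{for all }P.\tag{15}$$

*The case $p=1$.* A multiple $\mathcal L$ of the Laplacian on projective space acts on functions of $x=\operatorname{tr}PQ$ as $x(1-x)\partial_x^2+\frac\beta2(1-nx)\partial_x$. Direct differentiation gives
$$\Big[\sigma^2\partial_\sigma^2+\Big(\frac{\beta n}2-\sigma\Big)\sigma\partial_\sigma-\frac{\beta\sigma}2+\mathcal L\Big]e^{\sigma\operatorname{tr}PQ}=0 .$$
Let $\sigma_u$ be the diffusion generated by the first two terms, started at $\sigma$. Let $Q_u$ be an independent diffusion generated by $\mathcal L$, started at $Q$. The scale density $\sigma^{-\beta n/2}e^\sigma$ is not integrable at $0$, so $\sigma_u$ reaches $\sigma'$ at a finite time $\zeta$. Optional stopping of a bounded martingale gives
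$$e^{\sigma\operatorname{tr}PQ}=\mathrm E\Big[e^{-\frac\beta2\int_0^\zeta\sigma_u\,du}\,e^{\sigma'\operatorname{tr}PQ_\zeta}\Big].$$
The weight is positive and does not depend on $P$. Normalizing gives (15).

*The case $p\ge2$.* Suppose (15) holds for a fixed $\sigma'$ along a sequence with $\epsilon=\sigma'-\sigma\to0$. It can be written as
$$\mathrm E\,e^{\sigma'\operatorname{tr}P(Q'-Q)}=\frac{z_{\sigma'}}{z_\sigma}\,e^{\epsilon(p-\operatorname{tr}PQ)}.\tag{16}$$
Choose an orthonormal basis $e_j$ of $Q$ and orthonormal $f_1,f_2\in Q^\perp$. Take
$$P=Q+\sum_{j=1}^2\Big[\sin^2\theta_j\,(f_jf_j^\dagger-e_je_j^\dagger)+\sin\theta_j\cos\theta_j\,(e_jf_j^\dagger+f_je_j^\dagger)\Big].$$
Both sides of (16) are entire in $\theta_1,\theta_2$, so we may put $\theta_j=iu_j$ with $u_j\ge0$.

Let $Y=(I-Q)Q'Q$, $d=d_c(Q,Q')$ and $A=\sum_j\sinh(2u_j)f_je_j^\dagger$. Every linear map $A:Q\to Q^\perp$ of rank at most two arises in this way. Write $\langle A,Y\rangle=\operatorname{Re}\operatorname{tr}A^\dagger Y$, and let $\|A\|_*$ be the sum of the singular values. Then $\operatorname{tr}P(Q'-Q)=-N_A+i\langle A,Y\rangle$, where
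$$N_A=d^2+\sum_{j=1}^2\sinh^2u_j\,\big(1-e_j^\dagger Q'e_j+f_j^\dagger Q'f_j\big),\qquad 0\le N_A\le(1+\|A\|_*)\,d^2 .$$
Also $\operatorname{tr}PQ-p=\sum_j\sinh^2u_j$, which is within $1$ of $\|A\|_*/2$. Replacing $A$ by $A/\epsilon$ in (16) therefore gives
$$\mathrm E\exp\big(-\sigma'N_{A/\epsilon}+i\sigma'\langle A,Y/\epsilon\rangle\big)\to e^{-\|A\|_*/2}.\tag{17}$$

Since $1-\cos\alpha\le2(1-e^{-x}\cos\alpha)$ for $x\ge0$, it follows that
$$\limsup\mathrm E\big[1-\cos\big(\sigma'\langle A,Y/\epsilon\rangle\big)\big]\le\|A\|_* .$$
Apply this to multiples of the matrix units. The truncation inequality for characteristic functions shows that $Y/\epsilon$ is tight. Taking $A=0$ in (17) shows that $d\to0$ in probability. When $d^2\le\frac12$, the angles between $Q$ and $Q'$ give $\|Y\|_F^2=\sum_i\sin^2\theta_i\cos^2\theta_i\ge d^2/2$. So $d/\epsilon$ is tight, and $N_{A/\epsilon}\to0$ in probability.

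Thus $e^{-\|A\|_*/2}$ is a continuous limit of characteristic functions on the real $2\times2$ matrices. It is then the characteristic function of a symmetric 1-stable law. Such a law has a spectral representation [23, Thm. 2.4.3],
$$\|A\|_*=\int|\langle A,B\rangle|\,\gamma(dB),$$
with $\gamma$ a nonzero finite measure on the unit sphere. The norm is invariant under orthogonal multiplication on either side. We may therefore assume that the support of $\gamma$ contains $B_0$ below, with $b_1>0$ and $b_2\ge0$:
$$B_0=\begin{pmatrix}0&b_1\\b_2&0\end{pmatrix},\qquad A_\pm=\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix}.$$
For $B$ near $B_0$, the numbers $\langle A_\pm,B\rangle$ have opposite signs. Hence $\|A_++A_-\|_*<\|A_+\|_*+\|A_-\|_*$. Both sides equal $4$, a contradiction. ∎

## IV. Application to MIMO Systems with Progressive Channel State Feedback

This section applies the bounds to the power on/off system of [1]. There are $n$ transmit antennas, $L_R$ receive antennas and $p\le\min(L_R,n/2)$ beams of equal power. The channel matrix $H$ has independent $\mathcal{CN}(0,1)$ entries and is known at the receiver. The span $P$ of its $p$ leading right singular vectors is uniform on $\mathcal G_{n,p}(\mathbb C)$. The receiver quantizes $P$, and the transmitter sends Gaussian signals in the decoded plane $Q$. The information rate is
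$$\mathcal I=\mathrm E\ln\det\Big(I+\frac{\mathsf{snr}}p\,HQH^\dagger\Big).$$

Let $\mathcal I_k^*$ be the rate of a codebook attaining $D^*(2^k)$, used with the minimum chordal distance rule. This is the scheme analyzed in [1]. Let $\mathcal I_k$ be the rate obtained from the first $k$ bits of the quantizer of Theorem 2, with $\varepsilon\to0$ slowly.

**Corollary 2.** Let $p/(n-p)\to\tau>0$ and $L_R=O(n)$, and fix $\mathsf{snr}$. Whenever $k/t$ has a positive finite limit, $\mathcal I_k-\mathcal I_k^*=o(n)$.

*Proof:* For a fixed $Q$, let $J(P,Q)$ be the conditional mean of the log-determinant given $P$. By unitary invariance, $J$ depends only on $\nu_{P,Q}$. The singular values of $H$ are independent of $P$, and the operator norm satisfies $\mathrm E\|H\|^2=O(n)$. Hence
$$|J(P,Q)-J(P,Q')|\le\frac{\mathsf{snr}}p\,\mathrm E\|H\|^2\,\|Q-Q'\|_*=O\big(\sqrt p\;d_c(Q,Q')\big).$$
By Lemma 1(ii), $J/p$ is a Hölder-$\frac12$ function of the angle law, with a bounded constant. Both schemes are optimal at the same $\lambda$. By Theorem 3(a), their angle laws have the same limit in probability. ∎

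The feedback message can thus be formed before its length is chosen, and it does not depend on the SNR. The comparison is with feedback of the plane $P$ alone. Rules that also use the singular values of $H$ are not covered.

## V. Conclusion

This paper studies embedded quantization of a uniform plane under the squared chordal distance. As $n\to\infty$, one bit stream comes within $o(p)$ of the distortion rate function at every length, uniformly in $p\le n/2$. When $p$ is proportional to $n$, successive reconstructions are linked by planar rotations with the explicit intensity (8), and every optimal embedded quantizer has the same limiting angles between its stages. For fixed $n$, block codes can be refined without loss between all distortion levels only for lines. In large MIMO systems with proportionally many beams, progressive subspace feedback loses no information rate per antenna relative to minimum-distortion codebooks.
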